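# The complexity–conservatism trade-off of memoryless nested tubes in robust adaptive model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive feasibility in tube-based robust adaptive model predictive control (RAMPC) is commonly derived from nestedness: the tube predicted after a measurement lies inside the tube predicted before it. We prove worst-case limits for nested tubes that are memoryless, i.e., measurable functions of the current state, planned inputs and parameter set. No particular parametrization is assumed. Complexity is the VC dimension $m$ of the family of cross-sections, and conservatism is the largest factor by which a directional width of the reachable set is overestimated.

For general convex sets of $n$ uncertain parameters, the conservatism at prediction step $N$ is at least $2^{N-1}$, for all $N$ up to order $n/\log(m+n)$. Without nestedness, one ellipsoid achieves conservatism $n$. Exponential bounds also hold for the feasible sets of memoryless MPC schemes whose shifted inputs remain feasible and, without any adaptation, for a nonlinear system that depends on the family.

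For monotone convex enclosures we determine the trade-off up to logarithmic factors. For aspect ratios between $2^n$ and $2^{n^2}$ and complexities between polynomial and exponential, $\log(\text{complexity})\cdot\log(\text{conservatism})$ lies between order $n$ and order $n\log^2n$. If the aspect ratio is unrestricted, no finite complexity gives bounded conservatism, even for two parameters. Finally, for a bilinear system and subexponential complexity and horizon, no convex propagation that is monotone on all compact sets improves on the worst-case growth rate of the Lipschitz tube.

## I. Introduction

Model predictive control (MPC) enforces constraints under uncertainty by predicting a tube around all possible trajectories. In RAMPC, set-membership estimation shrinks the parameter set online so that the tube becomes thinner [1]–[4]. A satisfactory tube should

a) guarantee recursive feasibility when the state is measured and the parameter set is updated,

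b) have a description of moderate, fixed size,

c) be not much larger than the true reachable set.

Köhler, Kötting, Soloperto, Allgöwer and Müller [1] obtain a) from a monotonicity condition on the tube propagation. They point out that this general result is only useful with a tractable parametrization, and they design nested scalar tubes that trade b) against c). This paper studies how good the trade-off can be when all parametrizations are allowed.

### Related work

Explicit nested tubes usually have a shape that is fixed offline. Examples are balls [4], [5] and sublevel sets of an incremental Lyapunov function [1], [6]. Other schemes make the tube or the nominal parameter a decision variable [2], [3], [7], [8]. Recent work uses ellipsoidal tubes for nonlinear RAMPC [9], or avoids tubes by softening the state constraints [10]. For linear systems, the smallest convex cross-sections compatible with the shift argument are computed in [11]. We are not aware of a lower bound on the cost of nestedness that applies to arbitrary parametrizations.

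Monotonicity is also the inclusion isotonicity of interval analysis [12], where the growth of enclosures along a trajectory is called the wrapping effect [13]. Ellipsoids do not form a lattice [14], and the difficulties caused by such families are known in abstract interpretation [15].

Without monotonicity, John's theorem [16] approximates any convex body in $\mathbb R^n$ by an ellipsoid within a factor $n$, or $\sqrt n$ for symmetric bodies. The closest quantitative results are those of Makarychev, Manoj and Ovsiankin [17], [18]. For a stream of points with aspect ratio $\kappa$, they maintain increasing ellipsoids with approximation factor $O(n\log\kappa)$, and they prove a nearly matching lower bound for a class of such algorithms. Their ellipsoids depend on the history of the stream. Our results show that this dependence is essential in high dimension.

### Contribution

First, we prove that memoryless nested tubes of subexponential complexity have a worst-case conservatism that is exponential in the horizon, up to a horizon determined by the dimension (Theorem 1). The theorem covers updates of general convex parameter sets, the feasible sets of MPC problems of fixed size, and nonlinear robust MPC without adaptation. The proof combines a symmetrization argument with an orthogonal dilation, which prevents the tube from knowing in which direction it will later be tested.

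Second, for monotone convex enclosures we give a construction that matches the lower bound up to logarithmic factors in the exponent, in the range stated in Theorem 2. We also show that no finite complexity removes the dependence on the aspect ratio, even in the plane (Theorem 3).

Third, we impose the monotonicity condition of [1] on all compact sets. For a bilinear system, convex cross-sections, and subexponential complexity and horizon, the Lipschitz tube then has essentially the optimal worst-case growth rate (Theorem 4).

Section II contains the definitions and shows that memory avoids the exponential loss. Section III contains the theorems and proofs, Section IV gives an example, and Section V concludes.

### Notation

The Euclidean unit ball is $\mathbb B$, and $\oplus$ is the Minkowski sum. Probabilities over $R\in O(n)$ refer to the Haar measure. Compact sets carry the Hausdorff metric. The width of a set $X$ in direction $c$ is $\operatorname{wd}_X(c)=\sup_{x,x'\in X}c^\top(x-x')$.

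## II. Setup and general theory

Consider the system
$$x_{t+1}=f_w(x_t,u_t,d_t,\theta^*),\qquad d_t\in\mathbb D,\qquad \theta^*\in\Theta_{t+1}\subseteq\Theta_t .$$
A *memoryless tube* assigns sets $\mathbb X_k(x,\mathbf u,\Theta)$, with $\mathbb X_0=\{x\}$, to a state $x$, an input sequence $\mathbf u=(u_0,u_1,\dots)$ and a parameter set $\Theta$. As in [1, Sec. II], ancillary feedback is omitted. Write $\mathbf u^+=(u_1,u_2,\dots)$.

**Assumption 1 (nestedness).** For all $k\ge1$, $\theta\in\Theta^+\subseteq\Theta$ and $d\in\mathbb D$,
$$\mathbb X_{k-1}\big(f_w(x,u_0,d,\theta),\mathbf u^+,\Theta^+\big)\subseteq\mathbb X_k(x,\mathbf u,\Theta).$$

This is the property behind the recursive feasibility proof in [1, Thm. 2]. By induction, it implies that $\mathbb X_k$ contains the $k$-step reachable set, i.e., all states obtained by choosing $d\in\mathbb D$ and $\theta\in\Theta$ at each step. It follows from the stronger condition [1, Ass. 2], which we state without state constraints.

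**Assumption 2 (monotonicity).** The tube satisfies $\mathbb X_{k+1}=\Phi(\mathbb X_k,u_k,\Theta)$. For all compact $X'\subseteq X$ and $\Theta'\subseteq\Theta$,
$$f_w(X,u,\mathbb D,\Theta)\subseteq\Phi(X,u,\Theta),\qquad \Phi(X',u,\Theta')\subseteq\Phi(X,u,\Theta).$$

*Complexity.* A family of sets shatters a finite set of points if it cuts out every subset of these points. Its VC dimension is the largest size of a shattered set. A set-valued map has *complexity at most $m$* if its values form a family of VC dimension at most $m$. All set-valued maps are assumed to have a Borel graph. No limit is placed on the effort needed to evaluate them.

Sets defined by a fixed Boolean combination of $s$ polynomial inequalities of degree $D$, in the point and in $P$ real parameters, have VC dimension at most
$$2P\log_2(8eDs).\tag{1}$$
The bound remains polynomial if polynomially many existentially quantified variables are added [19]. Hence ellipsoids, polytopes and zonotopes of polynomial size have polynomial complexity. So do projections of the feasible sets of linear, quadratic and semidefinite programs of polynomial size.

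*Conservatism.* The conservatism of a set $X\supseteq Y$ is the least $\gamma$ with $\operatorname{wd}_X\le\gamma\operatorname{wd}_Y$ in all directions. For a tube, $Y$ is the reachable set. The conservatism of a map is the supremum over its arguments.

*Enclosures.* For $\kappa\ge2$, let $\mathcal K_\kappa$ be the class of compact convex sets $\Theta\subseteq\mathbb B\subset\mathbb R^n$ that contain a ball of radius $1/\kappa$. For the system $x^+=u\theta$ with scalar input $u$, set
$$F_k(\Theta)=\mathbb X_k\big(0,(0,\dots,0,1),\Theta\big).$$
The corresponding reachable set is $\Theta$ itself, and Assumption 1 gives
$$\Theta\subseteq F_1(\Theta),\qquad F_{k-1}(\Theta')\subseteq F_k(\Theta)\quad\text{for }\Theta'\subseteq\Theta,\ 2\le k\le N.\tag{2}$$
A single map $F$ that satisfies (2) with $F_k\equiv F$ is a *monotone enclosure*. Under Assumption 2, $\Phi(\{0\},1,\cdot)$ is such a map.

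The following elementary observation provides the benchmark for our lower bounds.

**Proposition 1 (tubes with memory).** Let $E_k(x,\mathbf u,\Theta)$ be any sets that contain the reachable sets and have conservatism at most $\gamma$. Along the closed loop, define
$$\mathbb X_{k|t}=\bigcap_{j=0}^{\min\{t,N-k\}}E_{k+j}\big(x_{t-j},(u_{t-j},\dots,u_{t-1},\mathbf u),\Theta_{t-j}\big).$$
These sets contain the reachable sets and have conservatism at most $\gamma$. If the first planned input is applied and the plan is shifted, then $\mathbb X_{k-1|t+1}\subseteq\mathbb X_{k|t}$.

*Proof.* Every state reachable from $x_t$ is reachable from $x_{t-j}$ under the concatenated input. The term $j=0$ bounds the conservatism. The intersection that defines $\mathbb X_{k-1|t+1}$ contains every term of the one that defines $\mathbb X_{k|t}$. ∎

With John ellipsoids, memory thus gives nestedness with polynomial complexity and with conservatism at most the state dimension. This statement concerns the size of the description, since the ellipsoids may be hard to compute.

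## III. Limits of nested tubes – theoretical analysis

Section III-A contains the basic construction and Section III-B the main theorem. Sections III-C and III-D treat monotone enclosures. Section III-E treats propagation along the horizon, and Section III-F discusses the scope of the results.

### A. Construction

Fix integers $m,N\ge1$ and a real number $\lambda\ge1$, and suppose that
$$n\ge(N+1)r,\qquad r:=\big\lceil64\lambda^2\ln(3(m+N))\big\rceil.\tag{3}$$
Let $\nu=m+N$ and $M=16\nu^4$, so that $2M+1\le(3\nu)^4$.

There are unit vectors $z_0,a_1^\pm,\dots,a_M^\pm\in\mathbb R^r$ whose pairwise inner products have modulus at most $1/(2\lambda)$. Indeed, draw them independently from $\{\pm r^{-1/2}\}^r$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-r/(8\lambda^2)}\le2(3\nu)^{-8}$, and there are fewer than $(3\nu)^8/2$ pairs.

Each sign vector $\sigma\in\{\pm1\}^M$ splits these vectors into
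$$W_\sigma=\{a_i^{\sigma_i}\}_{i\le M},\qquad Z_\sigma=\{z_0\}\cup\{a_i^{-\sigma_i}\}_{i\le M}.$$

Write the first $(N+1)r$ coordinates of $x\in\mathbb R^n$ as blocks $x_0,\dots,x_N\in\mathbb R^r$, and let $\hat z=(z,0,\dots,0)$. For unit vectors $w,z\in\mathbb R^r$, define
$$H(w,z)x=\big(wz^\top x_0+(I-ww^\top)x_1,\ x_2,\ \dots,\ x_N,\ (I-zz^\top)x_0+zw^\top x_1\big),\tag{4}$$
leaving any remaining coordinates unchanged. The squared norms of the first and last blocks add up to $\|x_0\|^2+\|x_1\|^2$. Hence $H(w,z)$ is orthogonal. Moreover, $H(w,z)\hat z=\hat w$. This is a finite dilation of the matrix $wz^\top$ in the sense of Egerváry [20].

Let $\mathcal H_\sigma=\{H(w,z):w\in W_\sigma,\ z\in Z_\sigma\}$. For a sequence $\zeta=(z_1,\dots,z_k)$ of vectors $a_i^\pm$, let
$$P(\zeta)=H(z_k,z_{k-1})\cdots H(z_1,z_0),\qquad P(\emptyset)=I.$$
Then $P(\zeta)\hat z_0=\hat z_k$.

The matrices in $\mathcal H_\sigma$ will describe transitions that can actually occur. The next lemma shows that a nested tube must also contain a product whose factors all lie outside $\mathcal H_\sigma$.

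**Lemma 1.** For all $\sigma$, $R\in O(n)$ and $0\le k\le N$, let sets $T_k^\sigma(R)\subseteq\mathbb R^{n\times n}$ be given, with $T_0^\sigma(R)=\{R\}$. Suppose that for each $k\ge1$ the map $(\sigma,R)\mapsto T_k^\sigma(R)$ has complexity at most $m$, and that
$$T_{k-1}^\sigma(RH)\subseteq T_k^\sigma(R)\qquad\text{for all }H\in\mathcal H_\sigma.\tag{5}$$
Then there are $\sigma$, $R$ and $z_1,\dots,z_N\in Z_\sigma$ with $RP(z_1,\dots,z_N)\in T_N^\sigma(R)$.

*Proof.* **Part I.** We choose $\sigma$ by the symmetrization argument of Vapnik and Chervonenkis. For a sequence $\zeta$ of length $k$, let $\chi^\sigma_R(\zeta)$ be the indicator of the event $RP(\zeta)\in T_k^\sigma(R)$. Define
$$\Delta(R,\sigma)=\max_{\zeta}\frac1M\sum_{i=1}^M\sigma_i\big(\chi_R^\sigma(\zeta,a_i^+)-\chi_R^\sigma(\zeta,a_i^-)\big),$$
where $\zeta$ ranges over the at most $(2M+1)^N$ sequences of length less than $N$.

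Fix $R$. For each $\zeta$, the $2M$ points $RP(\zeta,a_i^\pm)$ do not depend on $\sigma$. By Sauer's lemma, the sets $T_k^\sigma(R)$ cut out at most $(2M+1)^m$ subsets of these points. The vectors of differences in $\Delta$ therefore belong to a set $A\subseteq[-1,1]^M$ that is independent of $\sigma$, with $|A|\le(2M+1)^\nu$. Massart's lemma (see [21] for both lemmas) gives, for uniformly random $\sigma$,
$$\mathbb E_\sigma\Delta(R,\sigma)\le\sqrt{\frac{2\ln|A|}{M}}\le\sqrt{\frac{\ln(3\nu)}{2\nu^3}}<\frac1\nu.$$
We can thus fix $\sigma$ with $\mathbb E_R\Delta(R,\sigma)\le1/\nu$.

**Part II.** We show by induction that, for each $k\le N$, some $\zeta\in Z_\sigma^k$ satisfies
$$\mathbb E_R\,\chi_R^\sigma(\zeta)\ge1-k/\nu.$$
This is clear for $k=0$. Suppose it holds for $\zeta=(z_1,\dots,z_{k-1})$, and let $w\in W_\sigma$.

The matrix $H=H(w,z_{k-1})$ belongs to $\mathcal H_\sigma$, and $P(\zeta,w)=HP(\zeta)$. Hence (5) gives $\chi_R^\sigma(\zeta,w)\ge\chi_{RH}^\sigma(\zeta)$. Since $RH$ is Haar distributed,
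$$\mathbb E_R\,\chi_R^\sigma(\zeta,w)\ge1-(k-1)/\nu\qquad\text{for all }w\in W_\sigma.$$
By the definition of $\Delta$, the average of $\mathbb E_R\,\chi_R^\sigma(\zeta,a_i^{-\sigma_i})$ over $i$ is at least $1-k/\nu$. One of these vectors serves as $z_k$. Since $N<\nu$, the claim follows. ∎

### B. Main theorem – exponential conservatism

**Theorem 1.** Let (3) hold and let $\kappa=2\lambda^N$.

**(a) Parameter updates.** Let $F_1,\dots,F_N$ satisfy (2) on $\mathcal K_\kappa$, each with complexity at most $m$. Then there are a symmetric set $\Theta\in\mathcal K_\kappa$ and a unit vector $e$ such that
$$e\in F_N(\Theta),\qquad |e^\top\theta|\le\lambda^{-N}\quad\text{for all }\theta\in\Theta.\tag{6}$$
In particular, the conservatism of $F_N$ is at least $\lambda^N/2=\kappa/4$.

**(b) General MPC schemes.** Consider $x^+=\theta^\top u$ with $u\in\mathbb R^n$ and the constraint $|x|\le1/2$. For $\Theta\in\mathcal K_\kappa$, let $\mathcal U(\Theta)\subseteq\mathbb R^{nN}$ be the set of input sequences that a scheme accepts at $x=0$. Suppose that $\mathcal U$ has complexity at most $m$ and that

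- $(u_0,\dots,u_{N-1})\in\mathcal U(\Theta)$ implies $|\theta^\top u_0|\le1/2$ for all $\theta\in\Theta$;
- $(0,u_1,\dots,u_{N-1})\in\mathcal U(\Theta)$ implies $(u_1,\dots,u_{N-1},0)\in\mathcal U(\Theta')$ for all $\Theta'\subseteq\Theta$.

Then, for some $\Theta$, the scheme rejects a sequence $(0,\dots,0,e)$ under which every possible state satisfies $|x|\le\lambda^{-N}$.

**(c) Nonlinear systems without adaptation.** Let $\mathcal F$ be any family of subsets of $\mathbb R^{2n^2+1}$ with VC dimension at most $m$. There is a smooth system $x^+=f(x)+Ed$, $d\in[-1,1]$, on this space with the following property. Every memoryless tube that satisfies Assumption 1 and has cross-sections $\mathbb X_k\in\mathcal F$, $k\ge1$, has conservatism at least $\lambda^N/2$ at step $2N$.

*Proof.* **Part I.** Statement (a): For $0\le k\le N$, define
$$K_k^\sigma=\big\{x\in\mathbb B:\ |z^\top x_0|\le\lambda^{-k}\ \ \forall z\in Z_\sigma,\quad\|x_i\|\le1/\kappa\ \text{ for }1\le i\le N-k\big\}.$$
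These sets are symmetric and belong to $\mathcal K_\kappa$, and $\hat z_0\in K_0^\sigma$. We claim that
$$HK_{k-1}^\sigma\subseteq K_k^\sigma\qquad\text{for all }H=H(w,z)\in\mathcal H_\sigma.\tag{7}$$
Let $x\in K_{k-1}^\sigma$. By (4), the blocks $1,\dots,N-k$ of $Hx$ are $x_2,\dots,x_{N-k+1}$, so they satisfy the required bound. For $z'\in Z_\sigma$,
$$|z'^\top(Hx)_0|\le|z'^\top w|\,|z^\top x_0|+\|x_1\|\le\tfrac12\lambda^{-k}+\tfrac12\lambda^{-N}\le\lambda^{-k}.$$
Since $H$ is orthogonal, (7) follows.

For $k\ge1$, set $T_k^\sigma(R)=\{Y:Y\hat z_0\in F_k(RK_k^\sigma)\}$. Taking preimages under a fixed map does not increase the VC dimension. For $k\ge2$, condition (5) follows from (2) and (7). For $k=1$, it follows from $RH\hat z_0\in RK_1^\sigma\subseteq F_1(RK_1^\sigma)$.

Lemma 1 now gives (6) with $\Theta=RK_N^\sigma$ and $e=R\hat z_N$. The set $F_N(\Theta)$ contains $0$ and $e$, whereas $\operatorname{wd}_\Theta(e)\le2\lambda^{-N}$. This proves the bound on the conservatism.

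**Part II.** Statement (b): Let $\iota_k(u)$ be the sequence with $u_{k-1}=u$ and all other inputs zero. Define
$$F_k(\Theta)=\{u:\iota_k(u)\notin\mathcal U(\Theta)\}\cup\{u:\|u\|<1\}.$$
Complements, preimages and unions with a fixed set do not increase the VC dimension.

A unit vector $u\in\Theta$ is unsafe as a first input, because $\theta=u$ gives $x^+=1$. Hence $\Theta\subseteq F_1(\Theta)$. The second part of (2) is the contrapositive of the shift property. Statement (a) yields a unit vector $e$ with $\iota_N(e)\notin\mathcal U(\Theta)$ and $|e^\top\theta|\le\lambda^{-N}$ on $\Theta$.

**Part III.** Statement (c): For each $\sigma$, choose a smooth curve $H_\sigma:\mathbb R\to\operatorname{conv}\mathcal H_\sigma$ that visits every element of $\mathcal H_\sigma$ on $[-1,1]$. Consider the system
$$Y_1^+=Y_2H_\sigma(q),\qquad Y_2^+=Y_1,\qquad q^+=d,$$
with $Y_1,Y_2\in\mathbb R^{n\times n}$ and $q\in\mathbb R$. Suppose that for every $\sigma$ this system has a nested tube $\mathbb X^\sigma$ in $\mathcal F$ with conservatism less than $\lambda^N/2$ at step $2N$.

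For every $H\in\mathcal H_\sigma$, the state $(RH,0,0)$ can be reached from $(R,0,0)$ in two steps. Applying Assumption 1 twice shows that
$$T_k^\sigma(R)=\{Y:(Y,0,0)\in\mathbb X_{2k}^\sigma(R,0,0)\}$$
satisfies (5). Take $\sigma$, $R$ and $z_N$ from Lemma 1. The linear functional $(R\hat z_N)^\top Y_1\hat z_0$ then attains the value $1$ on $\mathbb X_{2N}^\sigma(R,0,0)$.

On the reachable set, this functional equals $\hat z_N^\top H_1\cdots H_N\hat z_0$ with $H_i\in\operatorname{conv}\mathcal H_\sigma$. By multilinearity, it suffices to bound it for $H_i=H(w_i,z_i')\in\mathcal H_\sigma$. Starting from $\hat z_0$, block $1$ is zero before each of the $N$ multiplications. The value is therefore
$$(z_N^\top w_1)(z_1'^\top w_2)\cdots(z_{N-1}'^\top w_N)(z_N'^\top z_0),$$
which has modulus at most $(2\lambda)^{-N}$. Since the tube contains the reachable set, its conservatism is at least $((2\lambda)^N-1)/2\ge\lambda^N/2$. This is a contradiction. ∎

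In (a), the choice $F_k\equiv\mathbb B$ ignores all data and has conservatism at most $\kappa$. In the worst case, adaptation therefore gains at most a factor of four. Statement (b) does not refer to tubes at all, so it includes problems of fixed size that optimize the tube shape online.

The growth in $N$ is nearly sharp for symmetric parameter sets, which are the only ones used in the proof. Let $E(\Theta)$ be the minimum-volume ellipsoid containing $\Theta$. Then $E(\Theta')\subseteq\sqrt n\,\Theta'\subseteq\sqrt n\,E(\Theta)$ for $\Theta'\subseteq\Theta$. Hence $F_k=n^{(k-1)/2}E$ satisfies (2), and $F_N$ has conservatism at most $n^{N/2}$. On the other hand, (3) allows
$$\lambda^2=\frac{n}{128(N+1)\ln(3(m+N))}$$
whenever this number is at least one. For polynomial $m$ and $N=n^{o(1)}$, the lower bound is thus $n^{N(1/2-o(1))}$.

### C. Trade-off for monotone enclosures

Let $\Gamma(n,m,\kappa)$ be the infimum of the conservatism over all monotone enclosures on $\mathcal K_\kappa$ with compact convex values and complexity at most $m$.

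**Theorem 2.** There are absolute constants $c,C>0$ such that, for $n\ge2$, $\kappa\ge2$, $m\ge1$ and $b\in\{1,\dots,n\}$,
$$\Gamma(n,m,\kappa)\ge\tfrac18\min\big\{\kappa,\ 2^{cn/\log_2(m+n)}\big\},\tag{8}$$
$$\Gamma\big(n,(n\log_2\kappa)^{Cb},\kappa\big)\le(n\log_2\kappa)^{Cn/b}.\tag{9}$$
Consequently, there are absolute constants $c',C'>0$ such that, for $2^n\le\kappa\le2^{n^2}$ and $n^{C'}\le m\le2^{c'n}$,
$$c'n\ \le\ \log m\cdot\log\Gamma(n,m,\kappa)\ \le\ C'n\log^2n.\tag{10}$$

*Proof.* For (8), apply Theorem 1(a) with $F_k\equiv F$, $\lambda=2$ and
$$N=\big\lfloor\min\{\log_2(\kappa/2),\ cn/\log_2(m+n)\}\big\rfloor.$$
If $N\ge1$, condition (3) holds for small $c$. If $N=0$, then (8) is trivial. Inequality (10) follows from (8) and (9) by taking the largest admissible $b$.

It remains to prove (9). We split the coordinates into blocks, use a polynomial norm of Barvinok's type [22] in each block, and couple the blocks by orthogonal projections.

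**Part I.** Construction for symmetric sets: Let $K=-K$ be compact and convex with $\kappa^{-1}\mathbb B\subseteq K\subseteq\mathbb B$. Denote its gauge by $\|\cdot\|_K$ and its polar by $K^\circ$.

For any symmetric convex body $D\subset\mathbb R^j$ and any even $q$,
$$\binom{j+q}{j}^{-1}\max_{y\in D}(y^\top x)^q\le\frac1{\operatorname{vol}D}\int_D(y^\top x)^q\,dy\le\max_{y\in D}(y^\top x)^q.\tag{11}$$
To see the first inequality, normalize the maximum to one and shrink each half of $D$ towards the corresponding maximizer. This shows that $|y^\top x|\ge\tau$ on a fraction at least $(1-\tau)^j$ of $D$. Integrating against $q\tau^{q-1}d\tau$ gives the claim.

Let $Q_K(x)=\int_{K^\circ}(y^\top x)^2dy$ and $|x|_K^2=Q_K(x)/\operatorname{vol}K^\circ$. With $\beta=n+1$, inequality (11) gives $|x|_K\le\|x\|_K\le\beta|x|_K$.

Fix coordinate subspaces $\{0\}=V_0\subset\dots\subset V_s=\mathbb R^n$, with $s=\lceil n/b\rceil$ and dimension increments $b_i\le b$. Let $P_i$ be the $Q_K$-orthogonal projection onto $V_i$. With $q=2\lceil b\log_2\kappa\rceil$, define
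$$D_i=\{y\in V_i\cap V_{i-1}^\perp:\ y^\top x\le1\ \ \forall x\in K\cap V_i\},$$
$$p_{K,i}(x)=\Big(\frac{1}{\operatorname{vol}(\kappa\mathbb B^{b_i})}\int_{D_i}(y^\top x)^q\,dy\Big)^{1/q}.$$
The seminorm $p_{K,i}$ vanishes on $V_{i-1}$ and decreases when $K$ grows.

The set $D_i$ lies between the balls of radii $1$ and $\kappa$. Its support function at $x\in V_i$ is $\min_{v\in V_{i-1}}\|x+v\|_K$. Using (11) and $\kappa^b2^{b+q}\le8^q$, we obtain
$$p_{K,i}(P_ix)\ge\tfrac18|P_ix-P_{i-1}x|_K,\qquad p_{K,i}(y)\le\beta|y|_K\quad(y\in V_i).\tag{12}$$

Set $\epsilon=1/(n\log_2\kappa)$, $\Lambda=16n\beta^3/\epsilon$ and $v(K)=\operatorname{vol}K^\circ/\operatorname{vol}(\kappa\mathbb B)$. Then $v(K)^\epsilon\in[1/2,1]$. Define
$$\mu_K(x)=\max_{1\le i\le s}\Lambda^{i-s}p_{K,i}(P_ix),\qquad F(K)=\{x:v(K)^\epsilon\mu_K(x)\le\beta\}.$$
Inequalities (12) imply $\mu_K(x)\le\beta\|x\|_K$ and
$$|x-P_ix|_K\le8n\Lambda^{s-i-1}\mu_K(x),\qquad0\le i\le s.\tag{13}$$
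Taking $i=0$ gives $K\subseteq F(K)\subseteq16n\beta^2\Lambda^{s-1}K\subseteq\Lambda^sK$.

**Part II.** Monotonicity: Let $K\subseteq K'$ and write $v(K')=(1-\delta)v(K)$. By subdividing the path $(1-\tau)K\oplus\tau K'$, we may assume that $\delta\beta^2\le1/2$. The difference $Q_K-Q_{K'}$ is an integral over a fraction $\delta$ of $K^\circ$, so
$$0\le Q_K-Q_{K'}\le\delta\beta^2Q_K.$$

Let $P_i'$ be the projections for $K'$. Put $e=x-P_ix$ and $y=P_i'x-P_ix=P_i'e\in V_i$. For the associated bilinear forms, $Q_K(e,y)=0$. Hence
$$\tfrac12Q_K(y)\le Q_{K'}(y)=(Q_{K'}-Q_K)(e,y)\le\delta\beta^2\sqrt{Q_K(e)Q_K(y)},$$
and therefore $|y|_K\le2\delta\beta^2|e|_K$. With (12) and (13),
$$p_{K',i}(P_i'x)\le p_{K,i}(P_ix)+\beta|y|_K\le(1+\epsilon\delta)\Lambda^{s-i}\mu_K(x).$$
Since $(1-\delta)^\epsilon(1+\epsilon\delta)\le1$, it follows that $F(K)\subseteq F(K')$.

**Part III.** Complexity and general sets: The set $F(K)$ is defined by $s$ inequalities. Each is a polynomial of degree $q$ in at most $b$ linear forms, with coefficients that depend continuously on $K$. There are at most $n^2+n(q+1)^b$ parameters. By (1), the complexity is $(n\log_2\kappa)^{O(b)}$.

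For a general $\Theta\in\mathcal K_\kappa$, let $K=2^{-1/2}\operatorname{conv}(\pm(\Theta\times\{1\}))$. This set lies in the unit ball of $\mathbb R^{n+1}$. If $\Theta$ contains the ball of radius $1/\kappa$ around $\theta_c$, then
$$\|(x,\tau)\|_K\le\sqrt2\big(|\tau|+\kappa\|x-\tau\theta_c\|\big)\le3\kappa\|(x,\tau)\|.$$
Apply Parts I and II with $(n+1,3\kappa)$, and enclose $\Theta$ by $\{\theta:2^{-1/2}(\theta,1)\in F(K)\}$. This enclosure is monotone. Each of its points has the form $\theta_1+\frac12(\Lambda^s-1)(\theta_1-\theta_2)$ with $\theta_1,\theta_2\in\Theta$. Its conservatism is therefore at most $\Lambda^s$, which proves (9). ∎

### D. Special case – fixed dimension

Bound (8) is uninformative once $m$ is exponential in $n$. The next theorem shows that even then the aspect ratio cannot be removed from (9).

**Theorem 3.** For every $n\ge2$ and every finite $m$, we have $\Gamma(n,m,\kappa)\to\infty$ as $\kappa\to\infty$.

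*Proof.* Since $\Gamma$ is nondecreasing in $\kappa$, suppose that $\Gamma(n,m,\kappa)<\gamma$ for all $\kappa$, with corresponding enclosures $F_\kappa$. We extract a planar enclosure that inflates all strips of equal thickness equally. We then show that its values shatter $m+1$ points.

**Part I.** A compact space of enclosures: For a convex body $K\subset\mathbb R^2$, let $\mathcal C(K)$ consist of the compact convex sets $X\supseteq K$ with $\operatorname{wd}_X\le\gamma\operatorname{wd}_K$. The product $\prod_K\mathcal C(K)$ is compact by the theorems of Blaschke and Tychonoff.

Say that an element $F$ of this product *strictly shatters* a finite set if, for each subset, some $F(K)$ contains that subset in its interior and misses the other points. This is an open condition on $F$. Hence the set $\mathcal X$ of monotone maps that strictly shatter no $m+1$ points is compact.

The set $\mathcal X$ is nonempty. For each $K$ and all large $\kappa$, define
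$$\tilde F_\kappa(K)=\big\{y\in\mathbb R^2:\ \kappa^{-1/2}(y,0)\in F_\kappa\big(\kappa^{-1/2}(K\times[-1,1]^{n-2})\big)\big\}\in\mathcal C(K),$$
and set $\tilde F_\kappa(K)=K$ where this is undefined. A violation of either condition defining $\mathcal X$ involves only finitely many $K$. Thus every cluster point of $\tilde F_\kappa$ as $\kappa\to\infty$ lies in $\mathcal X$.

The maps $g(x,y)=(a_1x+b_1,\ a_2y+a_3x+b_2)$ with $a_1,a_2>0$ form a solvable group. It acts on $\mathcal X$ by the homeomorphisms $(gF)(K)=gF(g^{-1}K)$. A solvable group acting on a compact Hausdorff space preserves a Radon probability measure [23]. Let $F$ be drawn from such a measure.

**Part II.** Inflation of strips: For an interval $J$, an affine function $\ell$ and $h>0$, define
$$\Pi(J,\ell,h)=\{(x,y):x\in J,\ |y-\ell(x)|\le h\},$$
$$\tau(J,\ell,h)=\max\{y-\ell(x):(x,y)\in F(\Pi(J,\ell,h))\}.$$
We consider only rational $J$, $\ell$ and $h$. The group acts transitively on these parallelograms, so invariance gives $\mathbb E\,\tau(J,\ell,h)=Ah$ for a constant $A$.

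The variable $\tau$ is nondecreasing in $J$, while its mean does not depend on $J$. Hence it is almost surely independent of $J$, and we write $\tau(\ell,h)$.

Suppose that $\ell(x_0)=\ell'(x_0)$ and $h'>h$. For short intervals $J\ni x_0$, we have $\Pi(J,\ell,h)\subseteq\Pi(J,\ell',h')$. Both enclosures lie within horizontal distance $\gamma|J|$ of $x_0$. Letting $|J|\to0$ gives $\tau(\ell,h)\le\tau(\ell',h')$. Consequently,
$$\mathbb E\big(\tau(\ell,h)-\tau(\ell',h)\big)_+\le A(h'-h).$$
Letting $h'\downarrow h$ and exchanging $\ell$ and $\ell'$ shows that $\tau(\ell,h)=\tau(\ell',h)$ almost surely. Parallel lines are compared through a third line.

These are countably many identities. We can therefore fix $F\in\mathcal X$ such that $\tau(J,\ell,h)=\psi(h)$ for all rational data, where $\psi$ is nondecreasing and $\psi(h)\ge h$. Extend $\psi$ monotonically to $(0,\infty)$ and choose a point $h_0$ at which it is differentiable. With $\psi_0=\psi(h_0)\ge h_0$, there is an integer $B\ge1$ such that
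$$|\psi(h)-\psi_0|\le B|h-h_0|,\qquad0<h\le2h_0.\tag{14}$$

**Part III.** Shattering: For a small rational $\eta>0$ and $i=1,\dots,m+1$, let
$$\xi_i=\eta(16B)^{-i},\qquad p_i=(\xi_i,\ \psi_0-\xi_i^2).$$
Given $I\subseteq\{1,\dots,m+1\}$, define
$$\phi(x)=\sum_{j\notin I}4\xi_j\Big(|x|-\frac{\xi_j}{2B}\Big)_+,\qquad K=\{(x,y):|x|\le1,\ |y|\le h_0-\phi(x)\}.$$
For small $\eta$, the set $K$ is a convex polygon and $B\phi<h_0/2$ on $[-1,1]$.

Let $i\notin I$. Then $\phi(x)\ge4\xi_i|x|-2\xi_i^2/B$, so $|y+4\xi_ix|\le h_0+2\xi_i^2/B$ on $K$. Monotonicity and (14) give $y+4\xi_ix\le\psi_0+2\xi_i^2$ on $F(K)$. At $p_i$, the left-hand side equals $\psi_0+3\xi_i^2$. Hence $p_i\notin F(K)$.

Let $i\in I$. For $|x|<1$ and rational $h<h_0-\phi(x)$, the set $K$ contains $\Pi(J,0,h)$ for all short $J\ni x$. By (14), closedness and convexity, $F(K)$ contains the segment from $(x,0)$ to $(x,\psi_0-B\phi(x))$. Only the terms with $j>i$ contribute to $\phi(\xi_i)$, so
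$$B\phi(\xi_i)\le\frac{4B\xi_i^2}{16B-1}<\xi_i^2.$$
Hence $p_i$ is an interior point of $F(K)$.

Thus $F$ strictly shatters $p_1,\dots,p_{m+1}$, which contradicts $F\in\mathcal X$. ∎

### E. Optimality of Lipschitz approaches

We now consider Assumption 2 along the horizon, for the bilinear system
$$x^+=Ux+d,\qquad x\in\mathbb R^n,\quad\|U\|\le L,\quad\|d\|\le1,\tag{15}$$
whose input is the matrix $U$. The Lipschitz propagation $\Phi(X,U)=(L\max_{x\in X}\|x\|+1)\mathbb B$ is monotone and has complexity one. For $L>1$, its tube from the origin has radius $(L^k-1)/(L-1)$.

**Theorem 4.** Let $L>1$ and $\rho,\eta\in(0,1)$. There is a constant $C=C(L,\rho,\eta)$ such that the following holds for all even $n\ge C\ln(2mN)$. Let $\Phi$ satisfy Assumption 2 for (15), with compact convex values and complexity at most $m$. Then there is a 2-periodic input with $U_{k+3}U_{k+2}U_{k+1}U_k=\rho^4I$ for which the tube from $\mathbb X_0=\{0\}$ satisfies
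$$\max_{x\in\mathbb X_{2j+1}}\|x\|\ge\tfrac14\big((1-\eta)L\big)^{2j},\qquad j=0,\dots,N.$$

*Proof.* We use two known facts.

(F1) Consider a family of VC dimension at most $m$ and an i.i.d. sample of size $M=\lceil8m\omega^{-1}\log_2(13/\omega)\rceil$. A member that is selected measurably and contains the sample has measure at least $1-\omega$, with probability at least $1-\omega$ [24].

(F2) For a centered Gaussian vector $g$, a symmetric convex set $Y$ and $\alpha\ge1$, we have $\mathbb P(g\notin\alpha Y)\le\mathbb P(g\notin Y)^{(\alpha+1)/2}$ [25].

**Part I.** Input and constants: Let $n=2r$, $\epsilon=(\rho/L)^4$ and $R\in O(n)$. Let $V$ and $V'$ be spanned by the first and the last $r$ columns of $R$, and let $V_0$ be spanned by the first $r-1$ columns. Set
$$U_{2j}=LI,\qquad U_{2j+1}=A:=L\,R\begin{pmatrix}0&I\\\epsilon I&0\end{pmatrix}R^\top.$$
Four consecutive inputs have the product $L^2A^2=\rho^4I$.

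The map $F(S)=\Phi(S,LI)/L$ is monotone, satisfies $F(S)\supseteq S$, and does not depend on $R$. We have $\mathbb X_{2j+2}\supseteq A\mathbb X_{2j+1}$ and $\mathbb X_{2j+3}=LF(\mathbb X_{2j+2})$.

Let $\delta=(2mN)^{-a}$ and $\omega=\delta/(64N)$, and take $M$ from (F1). Then $M=O(mN\delta^{-1}\ln(N/\delta))$. Choose first $a=a(\eta)$ and then $C$ so large that $\delta\le1/8$ and
$$M\big(\delta^{1+\eta/2}+2e^{-\eta^2\epsilon^2r/72}\big)\le\tfrac12.\tag{16}$$
After increasing $C$, a standard Gaussian vector in $\mathbb R^r$ has norm in $[\sqrt r/2,2\sqrt r]$ with probability at least $1-\delta/4$. Define
$$s_j=\frac{((1-\eta)L)^{2j}}{2\sqrt r},\qquad \tau_j=\frac{s_{j+1}}L=(1-\eta)^2Ls_j.$$

**Part II.** Choice of $R$: Draw $R$ at random. Draw independent standard Gaussians $z\in V'$, $g_i\in V_0$ and $\xi_i\in\mathbb R$, and let
$$S=\{g_i+\xi_iz/\|z\|:\ i=1,\dots,M\}.$$
Conditionally on the $r$-dimensional space $V_0\oplus\operatorname{span}z$, the vector $z$ and the points of $S$ are i.i.d. standard Gaussians on that space. For $z$, this follows from rotation invariance and from the fact that $\|z\|^2$ is chi-squared with $r$ degrees of freedom.

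By (F1), $\mathbb P(\tau_jz\notin F(\tau_jS))\le2\omega$. Summing over $j$, we can fix $R$ such that
$$\mathbb P\big(\tau_jz\notin F(\tau_jS)\mid R\big)\le\delta/32,\qquad j=0,\dots,N-1.\tag{17}$$

**Part III.** Induction: We claim that, for a standard Gaussian $g$ on either $V$ or $V'$,
$$\mathbb P\big(s_jg\in\mathbb X_{2j+1}\cap-\mathbb X_{2j+1}\big)\ge1-\delta.\tag{18}$$
This holds for $j=0$, since $\mathbb X_1\supseteq\mathbb B$. Suppose it holds for some $j<N$, and let $Y=\mathbb X_{2j+2}\cap-\mathbb X_{2j+2}$. By the form of $A$, each of the events $Ls_jg\in Y$ (for $g$ on $V$) and $\epsilon Ls_jz\in Y$ has probability at least $1-\delta$. Since $\mathbb X_{2j+3}\supseteq LY$, claim (18) holds for $j+1$ on $V$.

Call $z\in V'$ *good* if
$$\mathbb P\big(\tau_jz\notin F(\tau_jS)\mid z\big)\le\tfrac14,\qquad\|z\|\ge\sqrt r/2,\qquad\|\epsilon Ls_jz\|_Y\le3.$$
By (17), Markov's inequality and (F2), the vector $z$ fails to be good with probability at most $\delta/8+\delta/4+\delta^2\le\delta/2$. For good $z$,
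$$\big\|\tau_j(g_i+\xi_iz/\|z\|)\big\|_Y\le(1-\eta)^2\|Ls_jg_i\|_Y+\frac{6|\xi_i|}{\epsilon\sqrt r}.$$

By Anderson's inequality, a standard Gaussian on $V_0$ lies in a symmetric convex set with at least the same probability as one on $V$. Hence (F2), with $\alpha=1/(1-\eta)$, shows that the first term exceeds $1-\eta$ with probability at most $\delta^{1+\eta/2}$. The second term exceeds $\eta$ with probability at most $2e^{-\eta^2\epsilon^2r/72}$. By (16), $\tau_jS\subseteq Y$ with probability at least $1/2$.

For every good $z$, some sample therefore satisfies both $\tau_jS\subseteq\mathbb X_{2j+2}$ and $\tau_jz\in F(\tau_jS)$. Monotonicity gives $s_{j+1}z\in LF(\mathbb X_{2j+2})=\mathbb X_{2j+3}$. Both $z$ and $-z$ are good with probability at least $1-\delta$, which proves (18) for $j+1$.

Finally, (18) implies that $\mathbb X_{2j+1}$ contains a point of norm at least $s_j\sqrt r/2$. ∎

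Along this input, the true reachable sets are uniformly bounded. Theorem 4 also separates Assumption 2 from Assumption 1. Consider the ellipsoids
$$\bar x_k\oplus\sqrt k\,Q_k^{1/2}\mathbb B,\qquad Q_{k+1}=U_kQ_kU_k^\top+I,\qquad Q_0=0,$$
around the nominal trajectory $\bar x_k$. They are the exact reachable sets under the relaxed bound $\sum_{i<k}\|d_i\|^2\le k$. Hence they satisfy Assumption 1 for (15), with conservatism at most $\sqrt k$.

### F. Extensions and open issues

**Remark 1 (Scope).** All lower bounds are worst-case statements.

- Theorem 1(a), (b) and Theorems 2 and 3 concern schemes that accept general convex parameter sets. They include any memoryless compression of these sets. They do not include recursive compressions such as [1, Alg. 1], which have memory.
- Theorem 1(c) involves no estimator. However, its system depends on $\mathcal F$ and is built from a number of matrices that is polynomial in $m+N$ and larger than $m$.
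- Theorem 4 uses monotonicity on finite sets of $\operatorname{poly}(mN)$ points. It does not apply to a propagation that is monotone only on its own family of cross-sections.

**Remark 2 (Consequences for design).** The bounds are consistent with good performance on structured problems, for example when one incremental Lyapunov function describes the reachable sets well. For general problems, they show that a richer parametrization of polynomial size does not remove the exponential loss. Retaining earlier predictions does remove it (Proposition 1).

**Remark 3 (Open issues).** The factor $\log^2n$ in (10) is open, and the proof of Theorem 3 gives no rate. We also do not know whether the system in Theorem 1(c) can be chosen with a description that is polynomial in $n$ and independent of $m$, for example for all families of polytopes with at most $m$ facets.

## IV. Example

The constants in (3) are large because Theorem 1 covers every family. For ellipsoids, the mechanism can be followed by hand in moderate dimension. Each step compares a coordinate basis with a Hadamard basis, as in the streaming lower bound of [17].

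Let $n=N+1$, with basis $e_0,\dots,e_N$. Suppose that $F_1,\dots,F_N$ satisfy (2) on all rotated, possibly flat, centered boxes in $\mathbb B$. Suppose also that their values are centered ellipsoids and that $F_N$ has finite conservatism.

Let $B_k$ be the box with half-width $2^{-k/2}$ along $e_0$, half-width $2^{-i/2}$ along $e_i$ for $1\le i\le k$, and width zero otherwise. Let $q_k(c)$ be the mean over $R\in O(n)$ of the squared half-width of $F_k(RB_k)$ in direction $Rc$. For $k=0$, take $F_0(RB_0)=RB_0$.

Each $q_k$ is a quadratic form that is invariant under the symmetries of $B_k$. It is therefore constant on the unit circle of $\operatorname{span}(e_0,e_k)$. The rotation $H$ by $45^\circ$ in this plane maps $B_{k-1}$ into $B_k$. Thus
$$q_k(e_0)=q_k(He_0)\ge q_{k-1}(e_0)\ge\dots\ge q_0(e_0)=1.$$
The conservatism of $F_N$ is consequently at least $2^{N/2}$. Without nestedness, the minimum-volume ellipsoid has conservatism at most $\sqrt n$ on the same boxes.

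| Horizon $N$, with $n=N+1$ | 4 | 10 | 20 |
|---|---|---|---|
| Without nestedness, at most | 2.3 | 3.4 | 4.6 |
| Memoryless and nested, at least | 4 | 32 | 1024 |

## V. Conclusion

For general convex parameter sets, and for suitable nonlinear systems, memoryless nested tubes of subexponential complexity are exponentially conservative in the worst case, whatever their parametrization. For monotone convex enclosures, we determined the trade-off between complexity and conservatism up to logarithmic factors in the range of Theorem 2. We also showed that no finite complexity gives a bound that is independent of the aspect ratio. Under monotonicity on all compact sets, the Lipschitz growth rate is essentially optimal among convex tubes for a bilinear system, at subexponential complexity and horizon. Tubes that retain earlier predictions avoid the exponential loss, and computing such tubes efficiently is a natural next problem.

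## References

[1] J. Köhler, P. Kötting, R. Soloperto, F. Allgöwer, M. A. Müller, "A robust adaptive model predictive control framework for nonlinear uncertain systems," *Int. J. Robust Nonlinear Control*, 31, 2021. arXiv:1911.02899.

[2] M. Lorenzen, M. Cannon, F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, 103, 2019.

[3] X. Lu, M. Cannon, "Robust adaptive tube model predictive control," *Proc. American Control Conf.*, 2019.

[4] V. Adetola, M. Guay, "Robust adaptive MPC for constrained uncertain nonlinear systems," *Int. J. Adaptive Control Signal Process.*, 25, 2011.

[5] D. Limon Marruedo, T. Alamo, E. F. Camacho, "Input-to-state stable MPC for constrained discrete-time nonlinear systems with bounded additive uncertainties," *Proc. IEEE Conf. Decision and Control*, 2002.

[6] J. Köhler, R. Soloperto, M. A. Müller, F. Allgöwer, "A computationally efficient robust model predictive control framework for uncertain nonlinear systems," *IEEE Trans. Autom. Control*, 66, 2021.

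[7] M. E. Villanueva, R. Quirynen, M. Diehl, B. Chachuat, B. Houska, "Robust MPC via min–max differential inequalities," *Automatica*, 77, 2017.

[8] A. Sasfi, M. N. Zeilinger, J. Köhler, "Robust adaptive MPC using control contraction metrics," *Automatica*, 155, 2023.

[9] J. Buerger, M. Cannon, "Robust adaptive NMPC using ellipsoidal tubes," arXiv:2603.05029, 2026.

[10] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843, 2026.

[11] G. C. Calafiore, "Collective tube model predictive control with distribution-free joint safety certificates," arXiv:2609.26339, 2026.

[12] R. E. Moore, *Interval Analysis*. Prentice-Hall, 1966.

[13] W. Kühn, "Rigorously computed orbits of dynamical systems without the wrapping effect," *Computing*, 61, 1998.

[14] R. V. Kadison, "Order properties of bounded self-adjoint operators," *Proc. Amer. Math. Soc.*, 2, 1951.

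[15] G. Gange, J. A. Navas, P. Schachte, H. Søndergaard, P. J. Stuckey, "Abstract interpretation over non-lattice abstract domains," *Proc. Static Analysis Symposium*, 2013.

[16] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[17] Y. Makarychev, N. S. Manoj, M. Ovsiankin, "Streaming algorithms for ellipsoidal approximation of convex polytopes," *Proc. Conf. Learning Theory*, 2022. arXiv:2206.07250.

[18] Y. Makarychev, N. S. Manoj, M. Ovsiankin, "Near-optimal streaming ellipsoidal rounding for general convex polytopes," arXiv:2311.09460, 2023.

[19] P. W. Goldberg, M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 18, 1995.

[20] E. Egerváry, "On the contractive linear transformations of $n$-dimensional vector space," *Acta Sci. Math. (Szeged)*, 15, 1954.

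[21] S. Shalev-Shwartz, S. Ben-David, *Understanding Machine Learning*. Cambridge University Press, 2014, Chapters 6 and 26.

[22] A. Barvinok, "Approximating a norm by a polynomial," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 2003.

[23] M. M. Day, "Fixed-point theorems for compact convex sets," *Illinois J. Math.*, 5, 1961.

[24] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 36, 1989.

[25] O. Guédon, "Kahane–Khinchine type inequalities for negative exponent," *Mathematika*, 46, 1999.
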